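# A Short Proof for the LP-relaxation of Binarized Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pairwise energy with ordered labels can be relaxed directly, over the local polytope (LP-1), or after its labels have been encoded by binary variables (LP-2). The main theorem of Shekhovtsov, Kolmogorov, Kohli, Hlaváč, Rother and Torr [18, Theorem 1] concerns energies in which every pairwise term is submodular or supermodular. It says that a) the two relaxations have the same value and b) LP-1 has a half-integral optimal solution.

We obtain both claims from one averaging argument. Cutting an optimal solution of LP-2 at the thresholds $\tau$ and $1-\tau$ gives two labelings, which together define a half-integral point of LP-1. For uniform $\tau$, the mean cost of this point is at most the value of LP-2. The proof uses no duality, no flows and no earlier integrality or half-integrality theorem. We also give short proofs of the other two theorems of [18], on persistency and on decomposition.

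## 1 Introduction

**Outline.** Sects. 2–4 define the energy, LP-1 and the binary encoding. Sect. 5 defines LP-2 and checks that it is never tighter than LP-1. The main theorem is proved in Sect. 6, where the argument is also compared with earlier work. Sects. 7 and 8 treat the remaining theorems of [18] and are not needed for the main one.

**Notation.** We mostly keep the notation of [18]. The indicator of a condition $R$ is $\delta_{\{R\}}$, and $e_a$ is the probability distribution concentrated at $a$. Ordered pairs are written $st$ or $uv$. A vector is *half-integral* if all its components lie in $\{0,\frac12,1\}$.

## 2 Energy Minimization Problem

Fix a finite graph $G=(\mathcal V,\mathcal E)$, with one orientation chosen for each edge, and labels $\mathcal L=\{1,\dots,K\}$. Put $\tilde{\mathcal L}=\{2,\dots,K\}$. Real potentials $\theta$ assign to a labeling $x\in\mathcal L^{\mathcal V}$ the energy

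$$E(x|\theta)=\theta_{\rm const}+\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{st\in\mathcal E}\theta_{st}(x_s,x_t).\tag{1}$$

For $i,j\in\tilde{\mathcal L}$ we use the differences

$$D_if=f(i)-f(i-1),\qquad D_{ij}g=g(i,j)-g(i-1,j)-g(i,j-1)+g(i-1,j-1).$$

A term $\theta_{st}$ is *submodular* if all $D_{ij}\theta_{st}\le0$, and *supermodular* if all $D_{ij}\theta_{st}\ge0$. This agrees with the lattice definition, because the mixed difference over a rectangle is the sum of the mixed differences over its cells.

## 3 LP-relaxation

A point $\mu$ of the *local polytope* $\Lambda$ consists of a distribution $\mu_s$ on $\mathcal L$ for each node, and a distribution $\mu_{st}$ on $\mathcal L^2$ with marginals $\mu_s,\mu_t$ for each edge. Its cost is obtained by replacing every term of (1) by its expectation:

$$\langle\mu,\theta\rangle=\theta_{\rm const}+\sum_{s}\sum_i\mu_s(i)\theta_s(i)+\sum_{st}\sum_{i,j}\mu_{st}(i,j)\theta_{st}(i,j).$$

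The standard relaxation LP-1 [15, 5, 20] has the value

$$\mathrm{LP}_1(\theta)=\min_{\mu\in\Lambda}\langle\mu,\theta\rangle.$$

## 4 Transformation to Binary Variables

We recall the encoding of [9, 14]. Let $V=\mathcal V\times\tilde{\mathcal L}$, and let $A_{\mathcal E}$ consist of the pairs $((s,i),(t,j))$ with $st\in\mathcal E$ and $i,j\in\tilde{\mathcal L}$. A labeling $x$ is encoded by the bits

$$z(x)_{(s,i)}=\delta_{\{x_s\ge i\}}.$$

A vector $z\in\{0,1\}^V$ encodes a labeling exactly when it obeys the *hard constraints* $z_{(s,2)}\ge\dots\ge z_{(s,K)}$. For $z=z(x)$, telescoping gives

$$\begin{aligned}
\theta_s(x_s)&=\theta_s(1)+\sum_iD_i\theta_s\,z_{(s,i)},\\
\theta_{st}(x_s,x_t)&=\theta_{st}(1,1)+\sum_iD_i\theta_{st}(\cdot,1)\,z_{(s,i)}+\sum_jD_j\theta_{st}(1,\cdot)\,z_{(t,j)}\\
&\qquad+\sum_{i,j}D_{ij}\theta_{st}\,z_{(s,i)}z_{(t,j)},
\end{aligned}\tag{2}$$

with sums over $\tilde{\mathcal L}$. Substituting (2) into (1) and collecting coefficients defines the *binary energy*

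$$\eta_{\rm const}+\sum_{u\in V}\eta_uz_u+\sum_{uv\in A_{\mathcal E}}\eta_{uv}z_uz_v,\qquad \eta_{(s,i)(t,j)}=D_{ij}\theta_{st}.\tag{3}$$

The vector $\eta$ is the one in [18, eq. (18)]. It depends linearly on $\theta$.

## 5 LP-relaxation of Binary Energy

LP-2 is the local polytope relaxation of (3) with its hard constraints, also known as the roof dual [7, 3]. To write it out, consider two random bits with means $\nu_u,\nu_v$ whose product has mean $\nu_{uv}$. The outcomes $11,10,01,00$ have probabilities

$$\nu_{uv},\qquad \nu_u-\nu_{uv},\qquad \nu_v-\nu_{uv},\qquad 1-\nu_u-\nu_v+\nu_{uv}.\tag{4}$$

The relaxation requires these to be nonnegative. A hard constraint $z_u\le z_v$ also requires the second to vanish, which can be arranged exactly when $\nu_u\le\nu_v$. The feasible set $\hat\Lambda$ is therefore given by

$$1\ge\nu_{(s,2)}\ge\dots\ge\nu_{(s,K)}\ge0,\qquad s\in\mathcal V,\tag{5}$$

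$$\max(0,\nu_u+\nu_v-1)\le\nu_{uv}\le\min(\nu_u,\nu_v),\qquad uv\in A_{\mathcal E},\tag{6}$$

and the value of the relaxation is

$$\mathrm{LP}_2(\theta)=\min_{\nu\in\hat\Lambda}\langle\nu,\eta\rangle,\qquad \langle\nu,\eta\rangle=\eta_{\rm const}+\sum_u\eta_u\nu_u+\sum_{uv}\eta_{uv}\nu_{uv}.$$

As in [18], for $\mu\in\Lambda$ let $\Pi\mu$ be the vector of tail probabilities:

$$(\Pi\mu)_{(s,i)}=\Pr\nolimits_{\mu_s}(x_s\ge i),\qquad(\Pi\mu)_{(s,i)(t,j)}=\Pr\nolimits_{\mu_{st}}(x_s\ge i,\ x_t\ge j).$$

**Statement 1.** Every $\mu\in\Lambda$ satisfies $\Pi\mu\in\hat\Lambda$ and $\langle\Pi\mu,\eta\rangle=\langle\mu,\theta\rangle$. Hence $\mathrm{LP}_2(\theta)\le\mathrm{LP}_1(\theta)$.

*Proof.* Tail probabilities satisfy (5). Under $\mu_{st}$, the numbers (4) are the outcome probabilities of the bits $z_{(s,i)},z_{(t,j)}$, so (6) holds. Taking expectations in (2), under $\mu_s$ and $\mu_{st}$ respectively, and summing over nodes and edges gives the equality of costs. □

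## 6 Rounding with Two Thresholds

**Theorem 1** ([18, Theorem 1]). *Suppose that each term $\theta_{st}$ is submodular or supermodular. Then*

*(a) $\mathrm{LP}_1(\theta)=\mathrm{LP}_2(\theta)$;*

*(b) LP-1 has a half-integral optimal solution.*

*Proof.* Any two labelings $x,y$ define a half-integral vector $\mu=\mu(x,y)$ by

$$\mu_s=\tfrac12(e_{x_s}+e_{y_s}),\qquad
\mu_{st}=\begin{cases}\tfrac12\big(e_{(x_s,x_t)}+e_{(y_s,y_t)}\big),&\theta_{st}\text{ submodular},\\[3pt]
\tfrac12\big(e_{(x_s,y_t)}+e_{(y_s,x_t)}\big),&\text{otherwise.}\end{cases}\tag{7}$$

In both cases $\mu_{st}$ has marginals $\mu_s,\mu_t$, so $\mu(x,y)\in\Lambda$.

Let $\nu$ be optimal for LP-2. Draw $\tau$ uniformly from $(0,1)$ and define $x,y$ by

$$z(x)_u=\delta_{\{\tau\le\nu_u\}},\qquad z(y)_u=\delta_{\{1-\tau\le\nu_u\}}.\tag{8}$$

By (5), these bits do encode labelings. Put $\bar\mu=\mathbb E\,\mu(x,y)\in\Lambda$.

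Replacing $\tau$ by $1-\tau$ exchanges $x$ and $y$, so the two summands in each expression of (7) have the same expectation. Thus $\bar\mu_s$ is the distribution of $x_s$, and $\bar\mu_{st}$ is that of $(x_s,x_t)$ in the first case and of $(x_s,y_t)$ in the second. For $u=(s,i)$ and $v=(t,j)$ we get $(\Pi\bar\mu)_u=\nu_u$ and

$$(\Pi\bar\mu)_{uv}=\begin{cases}\Pr(\tau\le\nu_u,\ \tau\le\nu_v)=\min(\nu_u,\nu_v)\ \ge\nu_{uv},&\theta_{st}\text{ submodular},\\[3pt]
\Pr(1-\nu_v\le\tau\le\nu_u)=\max(0,\nu_u+\nu_v-1)\ \le\nu_{uv},&\text{otherwise,}\end{cases}\tag{9}$$

where the inequalities are (6). Since $\eta_{uv}\le0$ in the first case and $\eta_{uv}\ge0$ in the second, we always have $\eta_{uv}(\Pi\bar\mu)_{uv}\le\eta_{uv}\nu_{uv}$. With Statement 1 this gives

$$\mathrm{LP}_1(\theta)\le\mathbb E\,\langle\mu(x,y),\theta\rangle=\langle\Pi\bar\mu,\eta\rangle\le\langle\nu,\eta\rangle=\mathrm{LP}_2(\theta)\le\mathrm{LP}_1(\theta).$$

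Equality holds throughout, which proves (a). The cost of $\mu(x,y)$ is never below $\mathrm{LP}_1(\theta)$ and has mean $\mathrm{LP}_1(\theta)$. So $\mu(x,y)$ is optimal with probability one, which proves (b). □

The optimal solution can be written down without randomness.

**Corollary 1.** Under the hypothesis of Theorem 1, let $\nu$ be any optimal solution of LP-2, half-integral or not. Define $x,y$ by $z(x)_u=\delta_{\{\nu_u>0\}}$ and $z(y)_u=\delta_{\{\nu_u=1\}}$. Then $\mu(x,y)$ is optimal for LP-1.

*Proof.* Rule (8) yields these labelings for all sufficiently small $\tau>0$, hence with positive probability. □

In particular, the max-flow algorithm [4] for LP-2 solves LP-1 on this class, as stated in [18, Corollary 1].

### 6.1 Relation to Earlier Work

The proof in [18] (see also the conference paper [10]) works by inverting $\Pi$. It has four steps:

1. A third polytope is cut out of $\hat\Lambda$ by mixed-difference inequalities.
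2. The map $\Pi$ is shown to be a bijection from $\Lambda$ onto that polytope.
3. A case analysis checks the mixed-difference inequalities for the two bounds in (6).
4. Claim (b) is transferred from the half-integrality theorem for binary energies, which is quoted from [3, 20].

None of these steps occurs above. The point (7) is feasible and half-integral by construction, and its mean cost is read off from the lengths of the two intervals in (9). We retain from [18] the easy direction (Statement 1) and the observation that the sign of $\eta_{uv}$ decides which end of (6) is better. The existence of half-integral optima for binary energies is now a consequence: it is the case $K=2$, where the hypothesis always holds.

The ingredients are classical. The bounds (6) and their attainment by equal and opposite thresholds go back to Hoeffding [8] and Fréchet [6]. Rounding at one common threshold is used to prove integrality in [2], and for ordered labels in [5, 1]. Pairing $\tau$ with $1-\tau$ to prove half-integrality is an idea of Teo and Sethuraman [19], who applied it to stable matchings.

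The parallel and crossed pairs in (7) are those of the doubled graph of roof duality [4], [11, eq. (12)]. See [12] for its form as a graph cover and [21] for a multi-label extension. One could also argue through that graph, by invoking exactness of the LP-relaxation for submodular energies. The point of the present proof is that (7) and (8) together give both claims directly, without such a theorem.

## 7 Persistency for Relaxed Labelings

From now on $\theta$ is arbitrary. Let $O$ be the polytope of optimal solutions of LP-2, and let $\nu^*$ be the average of its vertices. Call $u\in V$ *fixed* if $\nu^*_u\in\{0,1\}$, and *free* otherwise. For a fixed $u$, every $\nu\in O$ has $\nu_u=\nu_u^*$. Define labelings $x^{\min}\le x^{\max}$ by

$$z(x^{\min})_u=\delta_{\{\nu^*_u=1\}},\qquad z(x^{\max})_u=\delta_{\{\nu^*_u>0\}}.$$

This is the strong persistency supplied by roof duality (cf. [17, eq. (36)]), on which the proof of [18, Theorem 2] relies. That theorem must be read in this sense: with arbitrary bounds valid for the integer minimizers, it would make LP-1 exact whenever the minimizer is unique.

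The proof below is a primal perturbation argument of a standard kind. For a direct primal treatment of binary persistency, see [13, Theorem 12.3].

**Theorem 2** ([18, Theorem 2]). *If $\mu$ is optimal for LP-1, then each $\mu_s$ is supported on $[x_s^{\min},x_s^{\max}]$.*

*Proof.* As in [18], let $\mu'\in\Lambda$ be the image of $\mu$ under the maps $i\mapsto\min(\max(i,x_s^{\min}),x_s^{\max})$. These maps keep each free bit and set each fixed bit $u$ to $\nu_u^*$. Put $\nu=\Pi\mu$ and $\nu'=\Pi\mu'$. We claim that

$$\nu^\varepsilon=\nu^*+\varepsilon(\nu-\nu')\in\hat\Lambda\qquad\text{for small }\varepsilon>0.$$

Write (5) and (6) as affine inequalities $\ell\ge0$. It suffices to show that $\ell(\nu')\le\ell(\nu)$ whenever $\ell(\nu^*)=0$. Each $\ell$ is the probability of one outcome of one or two bits, and there are two cases.

- All these bits are free. Then $\ell(\nu')=\ell(\nu)$.
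- Some bit is fixed. It is constant under both $\nu^*$ and $\nu'$, so at both points $\ell$ is a product of one-bit probabilities. One factor vanishes at $\nu^*$. It must belong to a fixed bit, so it vanishes at $\nu'$ too. Hence $\ell(\nu')=0\le\ell(\nu)$.

This proves the claim. By Statement 1 and the optimality of $\mu$ we have $\langle\nu,\eta\rangle\le\langle\nu',\eta\rangle$, so $\nu^\varepsilon\in O$. For every fixed $u$ it follows that $\nu^\varepsilon_u=\nu_u^*$, and hence $\nu_u=\nu'_u=\nu_u^*$. Thus $\Pr_{\mu_s}(x_s\ge i)$ equals $1$ for $i\le x_s^{\min}$ and $0$ for $i>x_s^{\max}$. □

## 8 Submodular-Supermodular Decomposition

The decomposition bound of [16, 18], with the bound for each part written in primal form, is

$$B=\sup\big(\mathrm{LP}_1(\theta^1)+\mathrm{LP}_1(\theta^2)\big).$$

The supremum runs over $\theta^1+\theta^2=\theta$ such that all pairwise terms of $\theta^1$ are submodular and all those of $\theta^2$ are supermodular.

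One such decomposition $\hat\theta^1+\hat\theta^2$ is obtained by splitting the unary and constant terms equally and setting

$$\hat\theta^2_{st}(k,l)=\sum_{2\le i\le k}\ \sum_{2\le j\le l}\max(0,D_{ij}\theta_{st}),\qquad\hat\theta^1_{st}=\theta_{st}-\hat\theta^2_{st}.$$

The quadratic coefficients of the binary energies of $\hat\theta^1$ and $\hat\theta^2$ are $\min(0,\eta_{uv})$ and $\max(0,\eta_{uv})$. Put

$$P=\min\big\{\langle\mu^1,\hat\theta^1\rangle+\langle\mu^2,\hat\theta^2\rangle\ \big|\ \mu^1,\mu^2\in\Lambda,\ \mu^1_s=\mu^2_s\ \ \forall s\in\mathcal V\big\}.\tag{10}$$

**Theorem 3** ([18, Statement 12 and Theorem 3]). *$B=P=\mathrm{LP}_2(\theta)$, and the supremum defining $B$ is attained.*

*Proof.* We show $B\le\mathrm{LP}_2(\theta)\le P\le B$.

- Theorem 1 applies to both parts of any decomposition. Since $\eta$ is linear in $\theta$,
$$\mathrm{LP}_1(\theta^1)+\mathrm{LP}_1(\theta^2)=\mathrm{LP}_2(\theta^1)+\mathrm{LP}_2(\theta^2)\le\mathrm{LP}_2(\theta).$$
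- Let $(\mu^1,\mu^2)$ be optimal in (10). Following [18], give $\nu$ the common unary components of $\Pi\mu^1$ and $\Pi\mu^2$. Take $\nu_{uv}$ from $\Pi\mu^1$ if $\eta_{uv}\le0$, and from $\Pi\mu^2$ otherwise. By Statement 1, $\nu$ satisfies (5) and (6) and has cost $P$. So $\mathrm{LP}_2(\theta)\le P$.
- Linear programming duality, applied to the equations $\mu_s^1=\mu_s^2$, gives unary potentials $q$ with $P=\mathrm{LP}_1(\hat\theta^1+q)+\mathrm{LP}_1(\hat\theta^2-q)$. The pairwise terms are unchanged, so this decomposition is admissible. Hence $P\le B$, and this decomposition attains the common value. □
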